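# The price of a private component graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A disjunction that is compatible with its data distribution can be learned from very few private labels, because public unlabelled examples group the variables into the components of a graph. We ask what happens when the unlabelled examples must be protected too. How many private examples does it take to do the work of one public example?

For examples with at most $r$ active variables, the answer is $r/\epsilon$, up to logarithmic factors. On every distribution, a polynomial-time $\epsilon$-differentially private algorithm matches the component graph of $m$ public examples using $\tilde O(mr/\epsilon)$ private ones, and the number of labels stays proportional to the number of components. In high dimension the factor $r/\epsilon$ is necessary, even with two components, every example labelled, and approximate privacy. The algorithm rests on a new primitive: a private partition of a graph that separates its connected components and keeps together all pairs of vertices with polylogarithmic edge-connectivity.

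## 1 Introduction

Differential Privacy (DP) [10] raises the sample complexity of learning, and public unlabelled data is a standard remedy [2]. Hu, Pinto, Sanyal and Yang [15] showed that the remedy is especially strong under a compatibility assumption in the sense of Balcan and Blum [4]. For disjunctions, their learner joins two variables whenever they are active together in a public example. If the resulting *component graph* has $Z$ components, about $Z/(\alpha\epsilon)$ private labels give error $\alpha$, whatever the dimension $d$.

The same assumption makes it hard to regard those examples as harmless. An example's component determines its label, so the released classifier labels the public data as well. It is therefore natural to ask whether the component graph can be built from private data, and at what cost.

Two difficulties arise. First, components are unstable, since one example can merge $r$ of them. Second, a sample can be held together entirely by rare variables, each shared by just two examples. No frequency threshold will find such links. We show that both difficulties can be overcome at a cost linear in $r$, and that this cost is unavoidable.

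**Contributions**

- We give a private algorithm that groups the vertices of an $N$-vertex graph by edge-connectivity, with a gap of $\mathrm{polylog}(N)/\epsilon$ (Theorem 1).
- We use it to replace $m$ public examples by $\tilde O(mr/\epsilon)$ private ones on every distribution. No lower bound on edge probabilities is assumed (Theorem 2).
- We prove that the overhead is optimal up to logarithms, for approximate DP in high dimension (Theorem 3) and for pure DP already when $d=2r$ (Theorem 4).

## 2 Related work and Preliminaries

**Semi-supervised learning** Balcan and Blum [4] and Balcan et al. [3] studied compatible, or two-sided, disjunctions without privacy. Hu et al. [15] protect the labelled sample only. Beimel, Nissim and Stemmer [5] introduced the model used here, in which both samples are private. Their label complexity is governed by the VC dimension and does not use compatibility.

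**Private graph algorithms** A global minimum cut can be released with additive error $O(\log N/\epsilon)$ [13]. A minimum $s$–$t$ cut requires error $\Omega(N)$ [9], and a Gomory–Hu tree can be released with error $\tilde O(N/\epsilon)$ [1]. Like [1], we use isolating cuts [8, 17]. Our iteration is a nonlinear relative of the noisy power method [14], with total variation denoising [18] in place of a matrix.

**Releasing sets privately** When each user holds $r$ items, approximate DP usually lowers the cost from $r$ to $\sqrt r$, as in private set union [12]. Theorem 3 shows that this saving is unavailable here. Its proof is a tracing argument in the style of [7, 11], and Theorem 4 is a packing argument as in [6]. Subsampling variables at geometric rates is borrowed from streaming algorithms [16].

### 2.1 Preliminaries

We identify an example $x\in\{0,1\}^d$ with its set of active variables and assume $1\le|x|\le r$. The empty example is always negative and can be given a dummy variable. A distribution $D$ is *compatible* if there is a set $V^+$ that contains every positive example and is disjoint from every negative one. This is the condition $\chi^{\rm DISJ}=1$ of [15].

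A learner receives $n_{\rm unl}$ unlabelled and $n_{\rm lab}$ labelled examples and may output any classifier. It is $(\epsilon,\delta)$-DP if replacing one example **in either sample** changes the probability $p$ of any event to at most $e^\epsilon p+\delta$. We take $\epsilon\le1$, and write $\epsilon$-DP when $\delta=0$.

The *component graph* of a set of examples has as vertices the variables that occur in them, with an edge between two variables that occur together. We write $G_D$ for the component graph of the support of $D$, and $p_{\min}$ for the smallest probability with which an edge of $G_D$ occurs. The next definition measures what $m$ public examples achieve.

**Definition 1 (Missed mass).** *Draw $m$ unlabelled examples, and let $U$ range over unions of at most $Z$ components of their component graph. Then*
$$\eta(m,Z)=\mathbb E\Big[\min_U\ \mathbb P_{x\sim D_X}[x\cap U=\emptyset]\Big].$$

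**Definition 2 (Clustering).** *A clustering assigns each example to at most one cluster. It is pure if, within each cluster, all examples in the support of $D$ lie in one component of $G_D$.*

## 3 Theoretical Results

Running times assume real arithmetic and exact sampling of the noise.

### 3.1 Edge-connectivity

Let $w$ be nonnegative edge weights on $N$ public vertices. Let $\lambda(u,v)$ be the minimum weight of a cut separating $u$ from $v$.

**Theorem 1.** *For $\epsilon>0$ and $\beta\in(0,\frac12)$, there is a polynomial-time algorithm $\mathcal M$ that outputs a partition of the vertices and satisfies*
$$\mathbb P[\mathcal M(w)=\Pi]\le e^{\epsilon\|w-w'\|_1}\,\mathbb P[\mathcal M(w')=\Pi]\quad\text{for all }w,w',\Pi.$$
*With probability at least $1-\beta$:*

1. *every class lies inside one connected component;*
2. *any $u,v$ with $\lambda(u,v)\ge K$ lie in the same class, where $K=O(\log^{11}(N/\beta)/\epsilon)$.*

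**Proof sketch** We maintain a shrinking set of terminals. A terminal that is cheap to separate from the others is retired. To merge the rest, we start from noise and repeatedly smooth, double, add noise and clip. This amplifies a tiny bias into signs that are independent across components but disagree on edges of small total weight. Terminals whose signs agree in many runs are merged. Two well-connected terminals cannot retire before they merge. See Appendix B.

### 3.2 Disjunctions

**Theorem 2.** *For every $m\ge2$ there is a polynomial-time $\epsilon$-DP algorithm that takes*
$$n_{\rm unl}=O\Big(\frac{mr}{\epsilon}\log^{14}\frac{dm}{\epsilon}\Big)$$
*unlabelled examples and outputs a clustering. The following hold for every distribution and every $Z\ge1$.*

1. *The clustering is pure with probability at least $1-1/m$.*
2. *The expected mass outside its $4Z$ heaviest clusters is at most $30\,\eta(m,Z)+15Z/m$.*

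*If $D$ is compatible, labelling the clusters by noisy vote gives an $\epsilon$-DP learner with expected error at most*
$$30\,\eta(m,Z)+\frac{16Z}{m}+\frac{4Z}{\epsilon\, n_{\rm lab}}.$$

The algorithm does not need to know $Z$.

**Proof sketch** We subsample the variables at geometric rates and release the frequent ones at each rate. Each example picks one released variable as its *anchor*, and contributes a weighted star centred there. Theorem 1 is applied to the union of the stars. For the analysis, the sample is split into $\tilde O(r/\epsilon)$ blocks of size $m$. If the anchors fell into many classes, some cheap cut would separate them. Most blocks would avoid that cut, and so would need many components to cover the distribution. See Appendix C.

**Corollary 1.** *There is a constant $c>0$ such that, if $D$ is compatible and $\eta(m,Z)+Z/m\le c\alpha$, an $\epsilon$-DP learner reaches error $\alpha$ with probability $1-\beta$ using*
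$$n_{\rm unl}=\tilde O\Big(\frac{mr}{\epsilon}\log\frac2\beta\Big),\qquad n_{\rm lab}=O\Big(\frac{Z}{\alpha\epsilon}\log\frac2\beta\Big).$$

### 3.3 Lower bounds

**Theorem 3.** *Let $m\ge30$, $r\ge4$, $d\ge m^2r^4$ and $\delta\le\epsilon/r$. Suppose an $(\epsilon,\delta)$-DP learner has expected error below $1/4$ on every compatible distribution with two components and $\eta(m,2)\le1/m$. Then*
$$n_{\rm unl}+n_{\rm lab}=\Omega\Big(\frac{mr}{\epsilon\log m}\Big).$$

On these distributions, $m$ public examples and $O(1/\epsilon)$ private labels suffice for small constant error.

**Proof sketch** Examples are the vertices of a layered graph, and variables are its edges, under random names. An accurate classifier must react when the names in a test example are gradually replaced by decoys. Each such reaction can be charged to the neighbouring example that shares the name. The total charged to one example is a tracing statistic, and these statistics have bounded variance on average. See Appendix D.1.

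**Theorem 4.** *Let $r$ be large enough, $d=2r$ and $p\le1/4$. Suppose an $\epsilon$-DP learner has error at most $1/16$ with probability $1/2$ on every compatible distribution with two components and $p_{\min}=p$. Then $n_{\rm lab}+p\,n_{\rm unl}=\Omega(r/\epsilon)$.*

### 3.4 Comparison with existing works

**Comparison with the semi-private learner [15]** Suppose $G_D$ has $Z$ components. Then $\eta(m,Z)\le d^2e^{-mp_{\min}}+Z/m$, where the first term covers unseen edges and the second unseen isolated variables. Corollary 1 therefore keeps the $Z/(\alpha\epsilon)$ label bound of [15, Theorem 1] with no public data, for $m=\tilde O(1/p_{\min}+Z/\alpha)$. Theorem 4 shows that pure DP needs $r/(\epsilon p_{\min})$ unlabelled examples there, unless it uses $\Omega(r/\epsilon)$ labels.

**Comparison with generic methods [5, 19]** The learner of [5] needs a number of labels that grows with the VC dimension, which is $d$ for general disjunctions. When $\delta>0$, stable subsample-and-aggregate [19] releases the edges of $G_D$ from $\tilde O(\log(1/\delta)/(\epsilon p_{\min}))$ examples. However, $1/p_{\min}$ can be arbitrarily larger than $mr$. For example, let $x$ be a uniform pair from one of two equal halves of $[d]$. Then $1/p_{\min}=\Theta(d^2)$, while Theorem 2 uses $\tilde O(d/\epsilon)$ examples.

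**Comparison with private cuts [1, 9]** Thresholding a private Gomory–Hu tree gives Theorem 1 with $K=\tilde O(N/\epsilon)$. We know of no earlier polylogarithmic bound. The lower bound of [9] does not apply, because our partition need not contain a near-minimum cut.

## 4 Future work and Conclusion

For building the component graph, one public example is worth $\tilde\Theta(r/\epsilon)$ private ones in the worst case, and protecting it changes the number of labels only by a constant factor. Two questions remain open. We have not determined the overhead under approximate DP when $d$ is small compared with $mr$. The logarithmic factors are also unoptimised, and would have to be reduced before the algorithm is practical.

## A Notations

We write $w(\partial S)$ for the weight of the edges leaving $S$, and $\mathrm{TV}(h)=\sum_{\{u,v\}}w_{uv}|h_u-h_v|$. Laplace noise of scale $b$ is denoted $\mathrm{Lap}(b)$. Adding it to each coordinate of a vector with $\ell_1$-sensitivity $\Delta$ has privacy cost $\Delta/b$, and costs add under adaptive composition [10].

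For $\theta\in[0,1]$, let $\mathrm{sgn}_\theta(p)=\mathrm{sign}(p)\,\mathbb 1\{|p|>\theta\}$. For uniform $\theta$,
$$\mathbb P[\mathrm{sgn}_\theta(p)\ne\mathrm{sgn}_\theta(q)]\le|p-q|.\tag{1}$$

## B Proofs for edge-connectivity

### B.1 Two stable operations

Given a set $A$ of terminals and $a\in A$, let $\lambda_A(a)=\min\{w(\partial S):S\cap A=\{a\}\}$.

**Lemma 1.** *Changing $w$ to $w'$ moves the vector $(\lambda_A(a))_{a\in A}$ by at most $2\|w-w'\|_1$ in $\ell_1$.*

*Proof.* By passing through $\max(w,w')$, we may assume $w\le w'$. Let $S_a$ be a smallest minimiser for $w$. These sets are disjoint, by the standard uncrossing argument [8, 17]. Indeed,
$$w(\partial(S_a\setminus S_{a'}))+w(\partial(S_{a'}\setminus S_a))\le w(\partial S_a)+w(\partial S_{a'}),$$
so both differences are minimisers too. Now $\lambda_A(a)$ increases by at most $(w'-w)(\partial S_a)$, and each edge leaves at most two of the sets. □

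Given masses $\mu_v>0$ and $\kappa>0$, define
$$\Phi_w(g)=\arg\min_h\ \tfrac12\sum_v\mu_v(h_v-g_v)^2+\kappa\,\mathrm{TV}(h).$$
This is a convex quadratic program with a unique solution. By uniqueness, $\Phi_w$ is odd, commutes with adding a constant, and acts separately on each connected component. The next lemma is the usual comparison principle, with the weights allowed to vary.

**Lemma 2.** *Let $h=\Phi_w(g)$ and $h'=\Phi_{w'}(g')$. Then $\sum_v\mu_vh_v=\sum_v\mu_vg_v$, and*
$$\sum_v\mu_v(h_v-h'_v)_+\le\sum_v\mu_v(g_v-g'_v)_++\kappa\|w-w'\|_1.$$
*In particular, $\Phi_w$ is order preserving.*

*Proof.* Optimality gives numbers $z_{vu}=-z_{uv}$, each a subgradient of $|\cdot|$ at $h_v-h_u$, with
$$\mu_v(h_v-g_v)+\kappa\sum_uw_{uv}z_{vu}=0.$$
Summing over all $v$ proves the first claim.

For the second, subtract the corresponding equations for $h'$ and sum over $S=\{v:h_v>h'_v\}$. Edges inside $S$ cancel. For $v\in S$ and $u\notin S$ we have $h_v-h_u>h'_v-h'_u$, so $z_{vu}\ge z'_{vu}$. Hence $w_{uv}z_{vu}-w'_{uv}z'_{vu}\ge-|w_{uv}-w'_{uv}|$, which gives the inequality. □

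### B.2 Proof of Theorem 1

By running the algorithm on $\epsilon w$, we may assume $\epsilon=1$. For a large constant $C_0$, put $L=\lceil C_0\log(N/\beta)\rceil$ and
$$\ell=32L^2,\quad R=128L^2,\quad b=\frac1{256\ell L},\quad \kappa=\frac b{8R\ell L},\quad K=\frac{1024\,\ell L}\kappa=O(L^{11}).$$

Initially every vertex is its own class and is a terminal. The algorithm performs $R$ rounds and outputs the classes. Each round works on the graph with the classes contracted. Let $A$ be the current set of terminals. Set $\mu_v=1$ on $A$ and $\mu_v=1/(4NL)$ elsewhere.

**Step 1** A terminal $a$ *survives* if $\lambda_A(a)+\mathrm{Lap}(4R)\ge K/2$.

**Step 2** Perform $\ell$ independent runs of the following process. Start from $g^0=0$, and for $t=1,\dots,L$ set
$$y^t=2\Phi_w(g^{t-1})|_A+\xi^t,$$
where $\xi^t$ has independent $\mathrm{Lap}(b)$ coordinates. Let $g^t$ equal $y^t$ clipped to $[-1,1]$ on $A$, and $0$ elsewhere. Then draw $t\in[L]$ and $\theta\in[0,1]$ uniformly, and record $\mathrm{sgn}_\theta(y^t_a)$ for every $a\in A$.

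The $\ell$ records of $a$ form its *signature*. Call $a$ *marked* if at least $L$ of them are nonzero.

**Step 3** Merge surviving marked terminals that have equal signatures. The survivors, after merging, are the new terminals.

**Privacy.** Contraction does not increase $\|w-w'\|_1$. Per unit of this distance, Step 1 costs $R\cdot2/(4R)=1/2$ in total, by Lemma 1. Given the earlier releases, each $y^t$ costs $4\kappa/b$, by Lemma 2. There are $R\ell L$ such vectors, so they also cost $1/2$ in total.

**Classes stay inside components.** Suppose this holds before a round, and let $a,a'$ be terminals in different components. Negating the noise of one run on the component of $a$ preserves the law of the process. It negates that record of $a$ and leaves the signature of $a'$ unchanged. Hence $a$ is marked and has the signature of $a'$ with probability at most $2^{-L}$. Over all pairs and rounds, the failure probability is at most $RN^22^{-L}\le\beta/3$.

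The second property requires that many terminals are marked.

**Lemma 3.** *In one run, let $\sigma_t$ be the number of terminals with $|y^t_a|>1$. Then $\mathbb E\sum_{t\le L}\sigma_t\ge|A|/16$.*

*Proof.* Assume $A\ne\emptyset$. Couple the run to a second run, written with tildes, in which $\rho=b/N$ is added to every coordinate of $\xi^1$. Since $\Phi_w$ preserves order and commutes with adding constants, induction shows that all coordinates of
$$\tilde y^t-y^t,\qquad \tilde g^t-g^t,\qquad \Phi_w(\tilde g^t)-\Phi_w(g^t)$$
lie in $[0,2^{t-1}\rho]$.

Let $\Delta_t=\sum_{a\in A}(\tilde y^t_a-y^t_a)/(2^{t-1}\rho)$, so that $\Delta_1=|A|$. Clipping removes at most $\sigma_t+\tilde\sigma_t$ from this normalised sum. The map $\Phi_w$ preserves the $\mu$-weighted sum, and the non-terminals have total mass at most $1/(4L)$. Therefore
$$\Delta_{t+1}\ge\Delta_t-\sigma_t-\tilde\sigma_t-\frac1{4L}.$$
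Clipped values differ by at most $2$, and $2^L\rho\ge8$ when $C_0$ is large. So $\Delta_L-\sigma_L-\tilde\sigma_L\le|A|/2$. Together these give $\sum_t(\sigma_t+\tilde\sigma_t)\ge|A|/4$.

The shift multiplies the density of the noise by at most $e^{\rho|A|/b}\le e$. Thus $(1+e)\,\mathbb E\sum_t\sigma_t\ge|A|/4$. □

By Lemma 3, the expected number of nonzero records is at least $\ell|A|/(16L)=2L|A|$. Unmarked terminals account for at most $L|A|$ of them. Hence
$$\mathbb E[\#\text{marked terminals}]\ge\frac{|A|}{32L}.\tag{2}$$

**The terminals disappear.** Draw all the Step 1 noise in advance, and condition on each value being at most $K/4$ in magnitude. This fails with probability at most $\beta/3$. Every survivor then has $\lambda_A(a)\ge K/4$.

Give every vertex, terminal or not, an *ideal signature* by using $2\Phi_w(g^{t-1})$ in place of $y^t$. Comparing with $h=0$ in the definition of $\Phi_w$ gives $\mathrm{TV}(2\Phi_w(g^{t-1}))\le|A|/\kappa$. By (1), the edges between different ideal signatures have expected total weight at most $\ell|A|/\kappa$.

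If no other terminal shares the ideal signature of $a$, the vertices with that signature isolate $a$. These sets are disjoint. So the expected number of survivors with a unique ideal signature is at most
$$\frac{8\ell|A|}{\kappa K}=\frac{|A|}{128L}.$$

By (1) again, the expected number of terminals whose two signatures differ is at most $\ell b|A|$. Each of them creates at most two further unique signatures: its own, and that of a terminal left alone in its ideal group. Since $2\ell b=1/(128L)$, the expected number of survivors with a unique signature is at most $|A|/(64L)$.

A group of $q\ge2$ marked terminals with one signature loses at least $q/2$ terminals in Step 3. A marked terminal with a unique signature is lost unless it survives. By (2), a round therefore removes at least $|A|/(128L)$ terminals in expectation. After $R$ rounds, a terminal remains with probability at most $Ne^{-L}\le\beta/3$.

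**Well-connected pairs merge.** Let $\lambda(u,v)\ge K$. While the classes of $u$ and $v$ are distinct terminals, both have $\lambda_A\ge K$, so both survive. No terminal remains at the end, so the two classes have merged. □

## C Proofs for disjunctions

### C.1 The algorithm

Let $\mathcal U$ be the set of powers of two in $[1,r]$, and $J=|\mathcal U|$. For a large constant $C_1$, put
$$\Lambda=\Big\lceil C_1\log\frac{dm}\epsilon\Big\rceil,\quad K=\frac{\Lambda^{13}}\epsilon,\quad T=\lceil2560JKr\rceil,\quad \theta_u=\frac T{16Ju}.$$
The sample consists of two halves $S_1,S_2$, each of size $M=mT$. Let $c_j$ be the number of examples of $S_1$ that contain $j$.

**Step 1** For each $u\in\mathcal U$, put each variable in $B_u$ independently with probability $\min(1,\Lambda/u)$. Thus $B_1=[d]$. Ignore every example with $|x\cap B_u|>2\Lambda r/u$ for some $u$.

**Step 2** For each $u$ and $j\in B_u$, add $\mathrm{Lap}(8J\Lambda r/(u\epsilon))$ to the number of remaining examples of $S_1$ that contain $j$. Let $A_u$ be the set of $j\in B_u$ whose noisy count is at least $\frac34\theta_u$.

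The *level* $u(x)$ of an example is the least $u$ with $x\cap A_u\ne\emptyset$. Its *anchor* is the smallest variable in $x\cap A_{u(x)}$. If there is no such $u$, it has no anchor.

**Step 3** Each remaining example of $S_1\cup S_2$ contributes a star on its variables. The centre is its anchor, or $\min x$ if it has none. The edge to a leaf $j$ has weight $\frac1r\max\{u:j\in B_u\}$. Let $w$ be the sum of the stars.

**Step 4** Apply Theorem 1 to $w$ with parameters $\epsilon/(8J\Lambda)$ and $1/(2m)$. The cluster of an example is the class of its anchor.

**Privacy.** The counts at level $u$ have sensitivity $4\Lambda r/u$, so Step 2 costs $\epsilon/2$. Each star has weight at most $\sum_u\frac ur|x\cap B_u|\le2J\Lambda$. Given the sets $A_u$, replacing an example moves $w$ by at most $4J\Lambda$, so Step 4 costs $\epsilon/2$.

### C.2 Proof of Theorem 2

For large $C_1$, the following all hold with probability at least $1-1/m$.

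- **(E1)** No example is ignored.
- **(E2)** $\{j\in B_u:c_j\ge\theta_u\}\subseteq A_u\subseteq\{j:c_j\ge\theta_u/2\}$ for every $u$.
- **(E3)** If $c_j\ge\theta_u/2$, then $j$ lies in at least $\theta_u/8$ examples of $S_2$.
- **(E4)** If $x\in S_2$ has at least $u$ variables with $c_j\ge\theta_u$, one of them is in $B_u$.
- **(E5)** Both conclusions of Theorem 1 hold with the present value of $K$.

Indeed, each instance of (E1) or (E3) fails with probability at most $e^{-\Lambda/3}$, by Chernoff bounds and $\theta_u\ge160K$. Each noise variable exceeds $\theta_u/4$ in magnitude with probability at most $e^{-\Lambda}$, which gives (E2). Each instance of (E4) fails with probability at most $e^{-\Lambda}$. There are $O((M+d)J)$ instances in all.

Assume (E1)–(E5). Every star is a subgraph of $G_D$, so (E5) gives purity. It remains to bound the uncovered mass.

Split $S_1$ into $T$ *blocks* of size $m$. Let $U_t$ be the optimal set of Definition 1 for block $t$, and let $\mathrm{miss}(x)$ be the fraction of blocks with $x\cap U_t=\emptyset$. Put $\Sigma=\sum_{x\in S_2}\mathrm{miss}(x)$. The unconditional expectation of $\Sigma$ is $M\eta(m,Z)$.

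**Lemma 4.** *Let $x\in S_2$. If $x$ has level $u$ and $X\subseteq x$, the fraction of blocks containing a variable of $X$ is at most $\frac1{16}+\frac{|X|}u$. If $x$ has no anchor, then $\mathrm{miss}(x)\ge\frac{15}{16}$.*

*Proof.* Sort the variables of $x$ by decreasing $c_j$. Take $v\in\mathcal U$ with $v<u$, or any $v\in\mathcal U$ if $x$ has no anchor. By (E2) and (E4), all variables from position $v$ onwards have $c_j<\theta_v$. So positions $v,\dots,2v-1$ have total count at most $T/(16J)$.

Summing over $v$, the first $u-1$ variables occur in at most $T/16$ blocks. If $x$ has no anchor, this bound covers all its variables. Otherwise each later variable occurs in at most $T/u$ blocks. This is trivial for $u=1$, and follows from $\theta_{u/2}\le T/u$ for $u\ge2$. □

The relation $\lambda(i,j)\ge K$ in the graph $w$ is an equivalence relation. Call its classes *$K$-classes*. By (E5), each lies inside one output class.

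**Lemma 5.** *Given $q\ge1$ distinct $K$-classes, there is a partition of $[d]$ into $q$ parts, each containing one of them, whose crossing edges have total weight at most $Kq$.*

*Proof.* A cut of weight less than $K$ splits no $K$-class. Start with one part. While some part contains two of the given classes, split it along such a cut separating them. There are $q-1$ splits. □

Consider the $K$-classes $C$ that meet some $A_u$, and let $u(C)$ be the least such $u$. Let $n(C)$ be the number of examples of $S_2$ anchored in $C$. Each of them has level at least $u(C)$. Call $C$ *full* if $n(C)\ge16Kr/u(C)$, and *thin* otherwise. Let $Q$ be the set of full classes whose examples have average $\mathrm{miss}$ at most $1/2$.

**Lemma 6.** $|Q|\le4Z$.

*Proof.* Let $q=|Q|\ge1$ and take the parts $(P_C)_{C\in Q}$ from Lemma 5. Every star edge has weight at least $1/r$, so at most $Krq$ star edges cross. Let $p_C$ be the fraction of blocks for which $U_t$ meets $P_C$.

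The set $U_t$ consists of at most $Z$ pieces, each connected by star edges of block $t$. The number of parts it meets is thus at most $Z$ plus the number of those edges that cross. Averaging over blocks,
$$\sum_{C\in Q}p_C\le Z+\frac{Krq}T\le Z+\frac q8.$$

Now let $x\in S_2$ be anchored in $C$. If $x$ meets $U_t$ and block $t$ contains no variable of $x\setminus P_C$, then $U_t$ meets $P_C$. By Lemma 4,
$$p_C\ge1-\mathrm{miss}(x)-\frac1{16}-\frac{|x\setminus P_C|}{u(C)}.$$
Average over the examples anchored in $C$, and use $n(C)u(C)\ge16Kr$:
$$p_C\ge\frac7{16}-\frac1{16Kr}\sum_{x\text{ anchored in }C}|x\setminus P_C|.$$
Each variable of $x\setminus P_C$ is the leaf of a crossing star edge of $x$. Summing over $C$ therefore gives $\sum_Cp_C\ge\frac7{16}q-\frac1{16}q=\frac38q$. Comparing the two bounds gives $q\le4Z$. □

**Lemma 7.** $\sum_{C\text{ thin}}1/u(C)\le\sum_{C\text{ full}}1/u(C)$.

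*Proof.* Fix $u$, and apply Lemma 5 to $Q_u=\{C:u(C)\le u\}$ if it is nonempty. Let $C$ be thin with $u(C)=u$, and pick $j\in C\cap A_u$.

By (E2) and (E3), $j$ lies in at least $\theta_u/8\ge20Kr/u$ examples of $S_2$. All of them have level at most $u$, so their anchors lie in classes of $Q_u$. Fewer than $16Kr/u$ are anchored in $C$. Each of the others has a crossing star edge with leaf $j$ and weight at least $u/r$.

So $C$ accounts for crossing weight at least $4K$, and different classes account for different star edges. Hence at most $|Q_u|/4$ thin classes have $u(C)=u$. Summing over $u$,
$$\sum_{C\text{ thin}}\frac1{u(C)}\le\frac14\sum_{u\in\mathcal U}\frac{|Q_u|}u\le\frac12\sum_C\frac1{u(C)}.\qquad\square$$

**Coverage of the sample.** By Lemma 4 and the definition of $Q$, at most $2\Sigma$ examples of $S_2$ have no anchor or are anchored in a full class outside $Q$. By Lemmas 6 and 7,
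$$\sum_{C\text{ thin}}n(C)\le\sum_{C\text{ full}}\frac{16Kr}{u(C)}\le64KrZ+2\Sigma.$$
So some $4Z$ clusters contain all of $S_2$ except a fraction $4\Sigma/M+Z/(40m)$.

**Coverage of the distribution.** For the analysis only, add $\mathrm{Lap}(2)$ to the number of examples of $S_2$ in each cluster. Let $\mathcal T$ be the union of the $4Z$ clusters with the largest noisy counts. In expectation this loses at most $16Z(1+\ln d)\le ZT/2$ examples compared with the best choice. Including the failure of (E1)–(E5), the expected fraction of $S_2$ outside $\mathcal T$ is at most $4\eta(m,Z)+2Z/m$.

The set $\mathcal T$ is a $2$-DP function of $S_2$. Swapping a fresh example $x$ with a uniformly chosen example of $S_2$ gives
$$\mathbb P[x\notin\mathcal T]\le e^2\big(4\eta(m,Z)+2Z/m\big)\le30\,\eta(m,Z)+15Z/m.$$

**Labelling.** Label each cluster by the sign of the sum of its labels plus $\mathrm{Lap}(2/\epsilon)$, and label unclustered examples arbitrarily. This is $\epsilon$-DP in the labelled sample.

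If the clustering is pure and $D$ is compatible, all labels in a cluster agree. A cluster with $k$ labelled examples is then wrong with probability $\frac12e^{-\epsilon k/2}$. A cluster of mass $p$ therefore contributes expected error at most
$$\tfrac p2\big(1-p(1-e^{-\epsilon/2})\big)^{n_{\rm lab}}\le\tfrac p2e^{-\epsilon pn_{\rm lab}/3}\le\frac1{\epsilon n_{\rm lab}}.$$
Sum over the $4Z$ heaviest clusters, then add the remaining mass and the probability $1/m$ of impurity. □

*Proof of Corollary 1.* For small $c$ and $O(Z/(\alpha\epsilon))$ labels, Theorem 2 gives error at most $\alpha/4$ with probability $1/2$. Repeat $O(\log(2/\beta))$ times on disjoint samples. Select one output with the exponential mechanism on $O(\log(2/\beta)/(\alpha\epsilon))$ fresh labelled examples. By Chernoff bounds, it has error at most $\alpha$ with probability $1-\beta$. □

## D Proofs of the lower bounds

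### D.1 Proof of Theorem 3

We may give the learner the labels of all $n=n_{\rm unl}+n_{\rm lab}$ examples.

**The distributions.** Let $s=\lfloor r/4\rfloor$ and $q=\lfloor m/(4\ln m)\rfloor\ge2$. A *chain* has $q$ layers of $2s$ vertices, with all edges between consecutive layers. Take two disjoint chains, and put $y_a=+1$ on one and $y_a=-1$ on the other.

Split each layer into pairs, giving $R=2qs$ pairs. In each pair, independently choose a uniform vertex to be *present*. The other is *absent*. Give each edge $e$ an independent uniform name $v_e\in[d]$, and let $x_a=\{v_e:e\ni a\}$, so that $|x_a|\le r$. Let $D$ be uniform on the examples $(x_a,y_a)$ with $a$ present.

There are at most $Rr\le mr^2/27$ edges, so the names are distinct with probability at least $0.99$. In that case $D$ is compatible and has two components. A sample that hits every layer has two components, and together they meet every example. Hence $\eta(m,2)\le2qe^{-m/(2q)}\le1/m$.

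Suppose $\gamma=\epsilon n/R\le1/6400$. We show that the output $h$ has expected error at least $0.28$ over the random choice of $D$. Some $D$ with distinct names then has expected error above $1/4$. Since $R=\Omega(mr/\log m)$, this proves the theorem.

**Group privacy.** Give each edge an independent uniform *decoy* $v'_e\in[d]$. Fix a vertex $b$. Let $F$ be any function of $h$, the names, the decoys and the choices in the pairs not containing $b$, with $|F|\le2r$. We claim that
$$\mathbb E[F\mid b\text{ present}]\le\mathbb E[F\mid b\text{ absent}]+\sqrt{8\gamma}\Big(\sqrt{\mathbb E[F^2\mid b\text{ absent}]}+4\Big).\tag{3}$$

To see this, condition on the names, the decoys, the other choices, and the pair from which each example is drawn. Suppose $k$ examples come from the pair of $b$. By group privacy, the two laws of $h$ are $(k\epsilon,\delta_k)$-indistinguishable, with
$$\delta_k\le(e^{k\epsilon}-1)\delta/\epsilon\le(e^{k\epsilon}-1)/r.$$
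Apply this to the positive and negative parts of $F$. The two conditional means differ by at most $(e^{k\epsilon}-1)(\mathbb E|F|+4)$, where the expectation is taken with $b$ absent. Since $k\sim\mathrm{Bin}(n,1/R)$,
$$\mathbb E(e^{k\epsilon}-1)^2\le\mathbb Ee^{2k\epsilon}-1\le e^{7\gamma}-1\le8\gamma.$$
Cauchy–Schwarz now gives (3).

**Interpolation.** For $t\in[0,1]$, form a test example at $a$ by using, independently for each $e\ni a$, the name with probability $t$ and the decoy otherwise. Let $F_a(t)$ be the mean of $y_ah$ over these choices.

Let $D_{a,e}(t)$ be the same mean with $e$ forced to its name, minus the mean with $e$ forced to its decoy. Differentiation, and Bessel's inequality for the standardised coin flips, give
$$F_a'(t)=\sum_{e\ni a}D_{a,e}(t),\qquad\sum_{e\ni a}D_{a,e}(t)^2\le\frac1{t(1-t)}.\tag{4}$$

Put $\Psi(t)=\frac1R\,\mathbb E\sum_{a\text{ absent}}F_a(t)$. At $t=0$ the test examples consist of decoys, which are independent of everything else. The two chains then cancel, so $\Psi(0)=0$. Grouping the terms of the derivative by the other endpoint of each edge,
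$$\Psi'(t)=\frac1R\sum_b\mathbb E\,G_b,\qquad G_b=\sum_{a\sim b,\ a\text{ absent}}D_{a,ab}(t).$$

Condition on $b$ being absent, and on all the other choices of present vertices. For an absent neighbour $a$, the name of $ab$ is not used in generating the sample. Swapping it with its decoy therefore preserves the joint law. The swap negates $D_{a,ab}$ and fixes the other terms of $G_b$. So these terms have mean zero and are uncorrelated.

Each $b$ is absent with probability $1/2$, and exactly $R$ vertices are absent. By (4),
$$\frac1{2R}\sum_b\mathbb E[G_b^2\mid b\text{ absent}]\le\frac1R\,\mathbb E\sum_{a\text{ absent}}\sum_{e\ni a}D_{a,e}(t)^2\le\frac1{t(1-t)}.$$
Apply (3) to each $G_b$ and use Jensen's inequality:
$$\Psi'(t)\le\sqrt{8\gamma}\Big(\frac1{\sqrt{t(1-t)}}+4\Big),\qquad\text{so}\qquad\Psi(1)\le(\pi+4)\sqrt{8\gamma}.$$

Finally, apply (3) with $b=a$ and $F=F_a(1)=y_ah(x_a)$, and average over $a$:
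$$1-2\,\mathbb E[\mathrm{err}_D(h)]\le\Psi(1)+5\sqrt{8\gamma}\le35\sqrt\gamma\le\tfrac7{16}.$$
Thus $\mathbb E[\mathrm{err}_D(h)]\ge9/32>0.28$. □

### D.2 Proof of Theorem 4

For $V\subset[2r]$ of size $r$, define $D_V$ as follows. The example is $V$ with probability $p$, its complement with probability $p$, and a uniform singleton otherwise. Labels are given by $V^+=V$. This distribution has two components and $p_{\min}=p$.

By the Gilbert–Varshamov argument, there are $e^{\Omega(r)}$ sets $V$ whose pairwise symmetric differences exceed $d/4$. Let $E_V$ be the set of classifiers with error at most $1/16$ on $D_V$. Such a classifier is wrong on at most $d/8$ singletons, so the sets $E_V$ are disjoint.

Replace every labelled example and every unlabelled non-singleton by a fixed example. The law of the resulting input $S_0$ does not depend on $V$. By Markov's inequality, with probability at least $3/4$ we have changed at most $k=n_{\rm lab}+8p\,n_{\rm unl}$ examples. Group privacy then shows that the output on $S_0$ lies in $E_V$ with probability at least $e^{-\epsilon k}/4$. Summing over $V$ gives $\epsilon k=\Omega(r)$. □
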